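# HOW MUCH INDEPENDENCE IS NEEDED FOR THE EXISTENCE OF CONSISTENT ESTIMATES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $\mathfrak D$ be a set of probability measures on a measurable space $(\mathfrak X,\mathfrak A)$. Let $\varphi$ be a function from $\mathfrak D$ to the cube $K=[0,1]^{\mathbb N}$, with the distance $\rho(\theta,\theta')=\sum 2^{-i}|\theta_i-\theta_i'|$. A hypothesis will be identified with its indicator. Write $Pf$ for $\int f\,dP$, and put $\|P-Q\|=\sup_A|P(A)-Q(A)|$.

Call a measurable function from $\mathfrak X^k$ to $[0,1]$ a *$k$-kernel*. As $f$ runs through the $k$-kernels, the maps $P\mapsto P^kf$ define on $\mathfrak D$ a uniform structure $\mathcal U_k$ and a topology $\mathcal T_k$. Let $\mathcal U$ be the structure defined by all values of $k$ together.

Le Cam and Schwartz [1] proved that $\varphi$ can be estimated from independent observations, consistently at each $P\in\mathfrak D$, exactly when it is a pointwise limit of $\mathcal U$-uniformly continuous functions. Denote this class of functions by $\mathcal E$. Let $\mathcal E_k$ be the class of pointwise limits of sequences of $\mathcal U_k$-uniformly continuous functions. The least $k\ge1$ for which $\varphi\in\mathcal E_k$ will be called the *order* of $\varphi$.

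We shall show that the order measures how much independence the observations must have. Let $\mathcal K^k_n(P)$ be the set of laws of $(X_1,\dots,X_n)$ under which every $X_i$ has law $P$ and any $k$ of the variables are independent. Let $\mathcal I_k$ be the class of functions $\varphi$ for which there are measurable $T_n:\mathfrak X^n\to K$ such that

$$\sup_{\mu\in\mathcal K^k_n(P)}\mu\,[\rho(T_n,\varphi(P))>\epsilon]\to0\qquad\text{for every }P\in\mathfrak D,\ \epsilon>0.\tag{1}$$

Thus consistency is pointwise in $P$ and uniform in the unknown joint law.

Say that $\mathfrak D$ is *dominated* if $\mathfrak A$ is countably generated and all members of $\mathfrak D$ have densities with respect to one probability measure $\lambda$. For dominated families we prove that

$$\mathcal I_1\subset\mathcal E_1\subset\mathcal I_2\subset\mathcal E_2\subset\mathcal I_3\subset\mathcal E_3\subset\cdots\subset\mathcal E.\tag{2}$$

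On such a family, therefore, some finite degree of independence suffices for estimating $\varphi$ if and only if $\varphi$ has finite order. If the order is $k$, the degree required is $k$ or $k+1$.

When $\mathfrak D$ consists of all densities on $[0,1]$, every inclusion in (2) is strict, and some hypotheses in $\mathcal E$ have no finite order. In particular, for each $k$ there is a hypothesis about a density which can be tested from $(k+1)$-wise independent observations but not from $k$-wise independent ones.

Section 2 gives necessary and sufficient conditions, one topological and three statistical, for a function on a dominated family to belong to $\mathcal E_k$. Section 3 proves (2), and Section 4 proves strictness. Section 4 also proves a statement put forward as plausible in [1, Section 3]: without domination, a $\mathcal U$-uniformly continuous function need not be a limit of $\mathcal U_1$-uniformly continuous ones. The descriptive set theory that we use can be found in [2].

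**2. A characterization of the functions of order at most $k$.** Suppose that the observations come in blocks $Z_1,\dots,Z_n$, each with law $P^k$. Consider three ways of restricting what is known about them.

*Weakly correlated blocks.* Fix positive numbers $a(t)$ tending to zero. The joint law of the blocks is arbitrary, except that

$$|\operatorname{Cov}(1_A(Z_s),1_B(Z_t))|\le a(|s-t|)\qquad\text{for all }s\ne t\text{ and all measurable }A,B.\tag{3}$$

Consistency is understood as in (1), the supremum being over these laws.

*One bit per block.* Fix $q\in(\frac12,1]$. The blocks are independent, and the statistician chooses measurable sets $B_{n,s}$. He receives only the bits $1_{B_{n,s}}(Z_s)$, each reversed independently with probability $1-q$.

*Bounded messages.* The blocks are independent, and the statistician receives only messages $W_1,\dots,W_n$. Given $Z_s=z$ and the earlier messages, $W_s$ is drawn from a jointly measurable density $r_s(w_s\mid z,w_1,\dots,w_{s-1})$ with respect to a transition probability that does not depend on $z$. For each $n$ the statistician chooses these densities freely, provided they are bounded. This covers arbitrary finite alphabets and sequentially interactive locally private mechanisms.

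**THEOREM 1.** *Let $\mathfrak D$ be dominated. For every $k\ge1$, and whatever the choice of $a$ and $q$, the following conditions are equivalent.*

(a) *$\varphi\in\mathcal E_k$.*

(b) *For every open $G\subset K$, the set $\varphi^{-1}(G)$ is a countable union of $\mathcal T_k$-closed subsets of $\mathfrak D$.*

(c) *$\varphi$ is consistently estimable from weakly correlated blocks.*

(d) *$\varphi$ is consistently estimable from one bit per block.*

(e) *$\varphi$ is consistently estimable from bounded messages.*

We need three lemmas. The first is the sufficiency argument of [1]. It applies to each of the schemes above and to the one in (1), and needs no domination.

**LEMMA 1.** *Suppose that, for every finite family of sets $B_j\in\mathfrak A^k$, the vector $(P^k(B_j))$ can be estimated consistently, uniformly in $P$ and in the admissible joint laws. Then every $\varphi\in\mathcal E_k$ is consistently estimable.*

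PROOF. Let $\varphi=\lim\varphi_m$ with each $\varphi_m$ uniformly continuous. Indicators generate $\mathcal U_k$. Hence for each $m$ there are finitely many sets $B_j$ and a $\delta>0$ such that $\max_j|P^k(B_j)-Q^k(B_j)|\le3\delta$ implies $\rho(\varphi_m(P),\varphi_m(Q))\le1/m$.

Choose a finite subset of $\mathfrak D$ whose vectors are $\delta$-dense among those of $\mathfrak D$. Let $\hat P$ be its first member nearest to the estimated vector. For $n$ at least some $N(m)$, the probability that $\rho(\varphi_m(\hat P),\varphi_m(P))>1/m$ is at most $1/m$, whatever $P$ and the joint law may be. Take $N(m)$ strictly increasing, and use the $m$th procedure when $N(m)\le n<N(m+1)$. ∎

The second lemma concerns a scheme in which the admissible laws form sets $\mathcal M_n(P)$. Each $\mathcal M_n(P)$ is assumed to contain the law $P^{(n)}$ under which all the observations are independent.

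**LEMMA 2.** *Suppose that the following holds for all large $n$. If $P$ is in the $\mathcal T_k$-closure of $A\subset\mathfrak D$, and $S$ is an event with $Q^{(n)}(S)\ge\frac34$ for all $Q\in A$, then $\mu(S)\ge\frac12$ for some $\mu\in\mathcal M_n(P)$. Then every function consistently estimable in this scheme satisfies* (b).

PROOF. Let $T_n$ be consistent. For a closed set $C\subset K$ put

$$A(C,N)=\{Q:\ Q^{(n)}[T_n\in C]\ge\tfrac34\text{ for all }n\ge N\}.$$

If $P$ is in the closure of $A(C,N)$, then for every large $n$ some law in $\mathcal M_n(P)$ gives probability at least $\frac12$ to $[T_n\in C]$. Consistency forces $\varphi(P)\in C$. On the other hand, if $\varphi(P)$ is interior to $C$, then $P\in A(C,N)$ for some $N$.

An open set $G$ is the union of the interiors of a sequence of closed sets $C_m\subset G$. Hence $\varphi^{-1}(G)$ is the union of the closures of the sets $A(C_m,N)$. ∎

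**LEMMA 3.** *Let $\mathfrak D$ be dominated, and let $U$ be a bounded linear map from $L^1(\lambda^k)$ to a Hilbert space. Then $P\mapsto U(dP^k/d\lambda^k)$ is continuous from $\mathcal T_k$ to the norm topology.*

PROOF. The range of $U$ is separable. By the Dunford–Pettis representation theorem [3, Chapter III], there is a bounded, measurable, separably valued $\Phi$ such that $Ug=\int\Phi g\,d\lambda^k$. Let $C$ bound the norm of $\Phi$.

Given $P$ and $\epsilon$, choose disjoint sets $B_1,\dots,B_m$ of total $P^k$-measure greater than $1-\epsilon$, on each of which $\Phi$ stays within $\epsilon$ of one of its values. If $\sum_j|Q^k(B_j)-P^k(B_j)|<\epsilon$, then $Q^k\Phi$ and $P^k\Phi$ are at distance at most $(2+4C)\epsilon$. ∎

We shall also use the following form of maximal coupling. For probability measures $m$ and $m'$ there is a transition that carries $m$ to $m'$ and, under $m$, alters its argument with probability at most $\|m-m'\|$. It keeps the point with probability $d(m\wedge m')/dm$, and otherwise draws from the normalized positive part of $m'-m$.

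PROOF OF THEOREM 1. *(a) implies (b).* More generally, let $\varphi$ be the pointwise limit of $\mathcal T_k$-continuous functions $\varphi_n$. For open $G\neq K$,

$$\varphi^{-1}(G)=\bigcup_{m,N}\ \bigcap_{n\ge N}\{P:\rho(\varphi_n(P),K\setminus G)\ge1/m\}.\tag{4}$$

*(b) implies (a).* The set $\mathfrak D$ is separable for the norm, and $\mathcal T_k$ is weaker than the norm topology. So any union of $\mathcal T_k$-open sets is the union of countably many of them. It follows that any countable collection of $\mathcal T_k$-closed sets is closed for one pseudo-distance

$$d(P,Q)=\sum_j2^{-j}|P^kf_j-Q^kf_j|,\tag{5}$$

where the $f_j$ are $k$-kernels. Functions that are Lipschitz for $d$ are $\mathcal U_k$-uniformly continuous.

It is enough to treat one coordinate $\psi$ of $\varphi$. By (b), for each $m$ we can cover $\mathfrak D$ by nonempty closed sets $F_{m,1},F_{m,2},\dots$ such that $|\psi-c_{m,i}|\le2^{-m}$ on $F_{m,i}$, for constants $c_{m,i}\in[0,1]$. Choose $d$ so that all these sets are closed, and put

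$$u_{m,n}(P)=\sum_{i\le n}c_{m,i}\,b_i\prod_{l<i}(1-b_l),\qquad b_i=(1-n\,d(P,F_{m,i}))_+ .$$

For fixed $m$ and $P$, and $n$ large, $u_{m,n}(P)$ equals $c_{m,i}$, where $F_{m,i}$ is the first set containing $P$.

Let $v_{1,n}=u_{1,n}$. Let $v_{m+1,n}$ be the number nearest to $u_{m+1,n}$ among those within $2^{1-m}$ of $v_{m,n}$. These functions are Lipschitz and take values in $[0,1]$. By induction on $m$, for each $P$ we have $v_{m,n}(P)=u_{m,n}(P)$ when $n$ is large. Also $|v_{n,n}-v_{m,n}|\le2^{2-m}$ for $n\ge m$. Hence $v_{n,n}\to\psi$ pointwise.

*(a) implies (c) and (d).* Under (3), the frequency of a set among $n$ blocks has variance at most $n^{-1}(1+2\sum_{t<n}a(t))$, which tends to zero. For (d), divide the blocks equally among the sets $B_j$, and note that a received bit has expectation $1-q+(2q-1)P^k(B_j)$. In both cases Lemma 1 applies.

*(d) implies (e).* A bit has density at most 2 with respect to a fair coin.

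*(e) implies (b).* With respect to a probability measure $\nu$ that does not depend on $P$, the messages have joint density $\prod_sP^kr_s$, where each $r_s$ is integrated in the variable $z$. The factors are uniformly bounded. By Lemma 3 each is a continuous function from $(\mathfrak D,\mathcal T_k)$ to $L^2(\nu)$. Thus the joint density is continuous into $L^1(\nu)$, and the coordinatewise expectation of $T_n$ is $\mathcal T_k$-continuous. These expectations converge to $\varphi$, so (4) applies.

*(c) implies (b).* We verify the hypothesis of Lemma 2. Let $P$ be in the closure of $A$. Let $\mathbb B$ be the unit ball of $L^\infty(\lambda^k)$, with its compact weak* topology. For $Q\in A$, the function $h_Q(f)=(Q^kf-P^kf)^2$ is continuous on $\mathbb B$. We claim that for each $\eta>0$ there is a finitely supported probability measure $\Pi$ on $A$ with

$$\sup_{f\in\mathbb B}\int(Q^kf-P^kf)^2\,d\Pi(Q)<\eta.\tag{6}$$

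Otherwise the convex hull of the $h_Q$ misses the open convex set $\{h:\max h<\eta\}$. The Hahn–Banach theorem then gives a probability measure $\nu$ on $\mathbb B$ such that $\nu h_Q\ge\eta$ for all $Q\in A$. This contradicts Lemma 3, applied to the map $(Ug)(f)=\int fg\,d\lambda^k$ with values in $L^2(\nu)$.

By (6), the measure $m=\int Q^k\,d\Pi$ is within $\sqrt\eta$ of $P^k$. Let $\Gamma$ be the transition described above, carrying $m$ to $P^k$. Draw $Q$ from $\Pi$, draw $n$ independent blocks from $Q^k$, and apply $\Gamma$ independently to each block. Let $\mu$ be the resulting law.

Under $\mu$ every block has law $P^k$. The covariance in (3) is the covariance under $\Pi$ of two variables of the form $Q^kf$ with $f\in\mathbb B$. By (6) its absolute value is at most $\eta$. Finally, $\mu$ is within $n\sqrt\eta$ of $\int Q^{(n)}\,d\Pi$. For small $\eta$, therefore, $\mu$ is admissible and $\mu(S)\ge\frac12$. ∎

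**3. Relation between order and degree of independence.**

**THEOREM 2.** (a) *For every family $\mathfrak D$ and every $k\ge1$, $\mathcal E_k\subset\mathcal I_{k+1}$.*

(b) *If $\mathfrak D$ is dominated, $\mathcal I_k\subset\mathcal E_k$ for every $k\ge1$.*

(c) *If $\mathfrak D$ is dominated and $k\ge2$, every $\mathcal T_k$-continuous function belongs to $\mathcal I_k$.*

For (b) we must pass from approximate to exact $k$-wise independence. The point of the next lemma is that its tolerance depends neither on the space nor on $P$.

**LEMMA 4.** *For $n\ge k\ge1$ and $\epsilon>0$ there is an $\eta=\eta(n,k,\epsilon)>0$ with the following property. Let $P$ be a probability measure on any measurable space. Let $\mu\ll P^n$ be a probability measure whose $k$-dimensional marginals are all within $\eta$ of $P^k$. Then for every $n$-kernel $t$ there is a $\mu'\in\mathcal K_n^k(P)$ such that $\mu't\ge\mu t-\epsilon$.*

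PROOF. Choose a finite partition of the space so that $d\mu/dP^n$ is within $\epsilon/2$, in $L^1(P^n)$, of its conditional expectation on the product partition. Replace this density and $t$ by their conditional expectations. The hypothesis on the marginals is preserved. A $k$-wise independent law on the cells lifts to a member of $\mathcal K^k_n(P)$ by drawing independently from $P$ within the cells. So it suffices to treat a finite space, with $\epsilon/2$ in place of $\epsilon$.

Let $v\le1$ be the maximum of $\mu't$ over $\mathcal K^k_n(P)$. By linear programming duality there is a function $p\ge t\ge0$, which is a sum of functions of $k$ coordinates, such that $P^np=v$. Let $E_i$ denote integration of the $i$th coordinate with respect to $P$. The Hoeffding decomposition of $p$ is

$$p=\sum_{|J|\le k}g_J,\qquad g_J=\prod_{i\in J}(1-E_i)\prod_{i\notin J}E_i\,p .$$

The function $g_J$ depends only on the coordinates in $J$. Since $p\ge0$, we have $P^n|g_J|\le2^k$.

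Let $h$ be the number of sets $J$ in the sum, and put $b(L)=\sum_JP^n[|g_J|>L]$. Then $\sum_{j\ge1}2^jb(2^j)\le2^{k+1}h$. For every integer $m$ there is consequently an $L\in\{2,4,\dots,2^m\}$ such that

$$L\,b(L)\le2^{k+1}h/m.\tag{7}$$

Let $B$ be the event that some $|g_J|$ exceeds $L$, and let $p_L=\sum_Jg_J1_{[|g_J|\le L]}$. Then $|p_L|\le hL$, and $p_L=p$ outside $B$. Moreover

$$\mu(B)\le b(L)+h\eta,\qquad\mu p_L\le P^np_L+2hL\eta,\qquad P^np_L\le v+hL\,b(L).$$

The first two inequalities use the hypothesis on the marginals, and the third uses $p\ge0$. Hence

$$\mu t\le\mu p_L+(1+hL)\mu(B)\le v+3hL\,b(L)+4h^22^m\eta .$$

By (7), the last two terms add up to at most $\epsilon/2$ if we choose first $m$ large and then $\eta$ small. Both choices depend only on $n$, $k$ and $\epsilon$. ∎

PROOF OF THEOREM 2. Form $k$ disjoint groups of $m=\lfloor n/k\rfloor$ observations, with empirical measures $\hat P_1,\dots,\hat P_k$. For a bounded measurable $f$ on $\mathfrak X^k$ put

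$$V_n(f)=(\hat P_1\times\cdots\times\hat P_k)f .$$

(a) For a $k$-kernel $f$,

$$V_n(f)-P^kf=\sum_{j=1}^k\big(\hat P_1\times\cdots\times\hat P_{j-1}\times(\hat P_j-P)\times P^{k-j}\big)f .$$

The $j$th term is an average of expressions $m^{-1}\sum_ig(X_{i_1},\dots,X_{i_{j-1}},X_i)$. Here $i$ runs through the $j$th group, $|g|\le1$, and $g$ has $P$-integral zero in its last argument. Two summands involve only $j+1\le k+1$ observations, so under $(k+1)$-wise independence they are orthogonal. Hence $E|V_n(f)-P^kf|\le k/\sqrt m$, and Lemma 1 applies.

(b) Let $P$ be in the $\mathcal T_k$-closure of $A$. Let $n\ge k$, and suppose that $Q^n(S)\ge\frac34$ for all $Q\in A$. Weak and norm closures of convex subsets of $L^1(\lambda^k)$ coincide. So for every $\eta>0$ there is a finitely supported $\Pi$ on $A$ such that $\|\int Q^k\,d\Pi-P^k\|\le\eta$.

Let $Z=\{dP/d\lambda>0\}$. The mixture $\int Q^n\,d\Pi$ gives $Z^n$ probability at least $1-n\eta$. Conditioning it on $Z^n$ produces a law $\mu\ll P^n$ whose $k$-dimensional marginals are within $(n+1)\eta$ of $P^k$, and $\mu(S)\ge\frac34-n\eta$. For small $\eta$, Lemma 4 gives $\mu'\in\mathcal K_n^k(P)$ with $\mu'(S)\ge\frac12$. The result follows from Lemma 2 and Theorem 1.

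(c) We first show that, for $k\ge2$ and for each fixed $P$ and $k$-kernel $f$,

$$\sup_{\mu\in\mathcal K^k_n(P)}\mu\,|V_n(f)-P^kf|\to0.\tag{8}$$

Choose a finite linear combination $g$ of indicators of rectangles with $P^k|f-g|\le\epsilon$. By $k$-wise independence, $\mu|V_n(f)-V_n(g)|\le\epsilon$. The variable $V_n(g)$ is a polynomial in finitely many frequencies, and these converge by Chebyshev's inequality, uniformly in $\mu$. This proves (8).

Since $K$ has a countable base, a $\mathcal T_k$-continuous $\varphi$ is continuous for some pseudo-distance (5). From a countable $d$-dense subset of $\mathfrak D$, select the first $\hat P$ that minimizes $\sum_j2^{-j}|V_n(f_j)-\hat P^kf_j|$ to within $1/n$. By (8), $d(\hat P,P)\to0$ in probability, uniformly over $\mathcal K^k_n(P)$. So $T_n=\varphi(\hat P)$ satisfies (1). ∎

REMARK 1. Suppose that $\mathfrak D$ is dominated and is a countable union of uniformly integrable sets of densities. This holds, for instance, if each density belongs to some $L^p(\lambda)$ with $p>1$. Then $\mathcal E=\mathcal E_1$ by Proposition 2 of [1]. Consequently, whatever can be estimated from independent observations can also be estimated from pairwise independent ones, or from one noisy bit per observation.

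**4. Strictness of the inclusions.** Recall that the strong mixing coefficient $\alpha(t)$ of a sequence is the supremum of $|\operatorname{Cov}(1_A,1_B)|$ over all $u$, all events $A$ determined by $X_1,\dots,X_u$, and all events $B$ determined by $X_{u+t},X_{u+t+1},\dots$.

**THEOREM 3.** *Let $\mathfrak D$ be the set of all absolutely continuous probability measures on $[0,1]$, and let $k\ge1$.*

(a) *There is a Borel set $E\subset[0,1]^{k+1}$ such that the indicator $\varphi$ of the hypothesis $P^{k+1}(E)=0$ belongs to $\mathcal I_{k+1}$ and not to $\mathcal E_k$. Moreover, let $a(t)$ be any positive numbers and $T_n$ any estimates. Then there is a single infinite $k$-wise independent sequence, with common marginal $P\in\mathfrak D$ and with $\alpha(t)\le a(t)$ for all $t\geq1$, along which $T_n$ does not converge in probability to $\varphi(P)$.*

(b) *Some function belongs to $\mathcal E_k$ and not to $\mathcal I_k$.*

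(c) *Some hypothesis belongs to $\mathcal E$ and to none of the classes $\mathcal E_j$ or $\mathcal I_j$.*

All the examples come from one finite construction. Fix integers $M\ge r\ge2$, and call the $r$-element subsets of $\{1,\dots,M\}$ *edges*. Let $Y_M$ be the set of pairs $(i,u)$, where the *index* $i$ is in $\{1,\dots,M\}$ and the *label* $u$ assigns a residue $u_e$ modulo $M$ to each edge $e$ containing $i$. Let $\omega_M$ be the uniform law on $Y_M$.

Say that $r$ points of $Y_M$ are *linked* in either of two cases: two of their indices coincide, or their indices form an edge $e$ and their residues $u_e$ add up to zero. Then

$$\omega_M^r[\text{linked}]\le r^2/M.\tag{9}$$

A *seed* is an array $s=(s_{e,i})_{i\in e}$ of residues. It determines the $M$ points $y_i(s)=(i,(s_{e,i})_{e\ni i})$. Let $R_s$ be the uniform law on these points.

Given a set $H$ of edges, an *$H$-seed* is a random seed whose rows $(s_{e,i})_{i\in e}$ are independent. The row of $e$ is uniform among rows with sum zero if $e\in H$, and uniform among all rows otherwise. In either case, any $r-1$ entries of a row are independent and uniform. If $H$ contains all edges we speak of a *full seed*. For a full seed, $R_s^r[\text{linked}]=1$.

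**LEMMA 5.** *Let $s$ be a full seed and let $n\ge1$.*

(i) *The mixture $ER_s^n$ is within $n^2/M$ of a law $\mu_{n,M}\in\mathcal K^{r-1}_n(\omega_M)$.*

(ii) *For every $n$-kernel $f$ on $Y_M$, $\operatorname{Var}(R_s^nf)\le rn/M$.*

PROOF. Let $I=(I_1,\dots,I_n)$ consist of independent uniform indices, so that the points $y_{I_t}(s)$ have joint law $ER_s^n$.

(i) If the indices are not all distinct, replace all the labels by independent uniform ones. This happens with probability at most $n^2/M$. Given $I$, any $r-1$ or fewer of the resulting labels are independent and uniform, because they use at most $r-1$ entries of each row.

(ii) Put $F_I(s)=f(y_{I_1}(s),\dots,y_{I_n}(s))$, so that $R_s^nf=E_IF_I$. Let $F_I=\sum_{\mathcal S}F_{I,\mathcal S}$ be the orthogonal Hoeffding decomposition with respect to the independent rows, where $\mathcal S$ runs through the sets of edges.

The term $F_{I,\mathcal S}$ vanishes unless $I$ meets every edge of $\mathcal S$. For nonempty $\mathcal S$ this has probability at most $rn/M$. By the Cauchy–Schwarz inequality,

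$$\|E_IF_{I,\mathcal S}\|_2^2\le\frac{rn}M\,E_I\|F_{I,\mathcal S}\|_2^2 .$$

Summing over nonempty $\mathcal S$ gives the result. ∎

Now put $M_j=2^{j+3}r^2$ for $j\ge1$. Let $Y=\prod_jY_{M_j}$, with the product $\omega$ of the uniform laws. Let $R_{j,s}$ be the law obtained from $\omega$ by replacing its $j$th factor with $R_s$. It has a density with respect to $\omega$. Let $G\subset Y^r$ be the set of tuples that are linked in at least one factor. By (9), $\omega^r(G)\le\frac18$.

For a sequence $R=(R_1,R_2,\dots)$ of laws on $Y$, define on $\mathfrak X=\mathbb N\times Y$ the law

$$P_R=\sum_{i\ge1}2^{-i}\,\delta_i\times R_i .$$

With the measure $P_{(\omega,\omega,\dots)}$, the space $\mathfrak X$ is Borel isomorphic to $[0,1]$ with Lebesgue measure [2, 17.41]. We may therefore work on $\mathfrak X$. Estimates of an indicator may be taken with values in $[0,1]$.

PROOF OF THEOREM 3. (a) Take $r=k+1$. Let $E$ consist of the tuples $((i,y_1),\dots,(i,y_r))$ with a common first coordinate $i$ and with $(y_1,\dots,y_r)\notin G$. Accept the hypothesis $P^r(E)=0$ exactly when $V_n(1_E)=0$, the statistic being formed with $r$ groups. Under $r$-wise independence, a true hypothesis is accepted with probability one, and by (8) a false one is rejected with probability tending to one. Thus $\varphi\in\mathcal I_{k+1}$.

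For the last assertion of (a), choose distinct factors $j(i,l)$, for $i,l\ge1$, such that $M=M_{j(i,l)}$ satisfies

$$(3l^2+rl)/M\le2^{-i-l}\min\{1,a(1),\dots,a(l)\}.\tag{10}$$

Take independent full seeds $s_{i,l}$ for these factors. Let $\Omega$ be the compact metrizable space $(\mathbb N\cup\{\infty\})^{\mathbb N}$.

For $m=(m_i)\in\Omega$, and given the seeds, define sequences $(Y^i_t)_{t\ge1}$ with values in $Y$. Different values of $i$ and different factors are independent, and the factors of $Y^i$ are generated as follows.

1. In the factor $j(i,l)$ with $l=m_i$, the terms are independent with law $R_{s_{i,l}}$.
2. In the factor $j(i,l)$ with $l\ne m_i$, the first $l$ terms have the law $\mu_{l,M}$ of Lemma 5. The later terms are uniform and independent of everything else.
3. In all other factors the terms are independent and uniform.

Let $c_1,c_2,\dots$ be independent of these sequences and of one another, each equal to $i$ with probability $2^{-i}$. Put $X_t=(c_t,Y_t^{c_t})$.

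Given the seeds, $(X_t)$ is $k$-wise independent with marginal $P_R$. Here $R_i=\omega$ if $m_i=\infty$, while $R_i^r(G)=1$ if $m_i$ is finite. Hence $\varphi(P_R)=1$ if and only if all the $m_i$ are finite.

Next we bound the mixing coefficients. Under $ER_s^l$, two events determined by disjoint sets of terms have covariance at most $rl/M$ in absolute value, by Lemma 5(ii). Under $\mu_{l,M}$ the bound is therefore $(3l^2+rl)/M$. So the coefficient at lag $t$ of a factor of the second kind is bounded by (10), and it vanishes for $t\ge l$. The other factors, and the sequence $(c_t)$, have coefficient zero. The coefficient of a countable family of independent sequences is at most the sum of their coefficients [4, Theorem 5.1]. Hence, given the seeds,

$$\alpha(t)\le\sum_{i\ge1}\sum_{l>t}2^{-i-l}a(t)\le a(t).$$

Let $u_n(m)$ be the expectation of $T_n(X_1,\dots,X_n)$, averaged also over the seeds. We claim that $u_n$ is continuous on $\Omega$. Any change in the coordinates of $m$ beyond the $i$th changes $u_n$ by at most $n2^{-i}$. Changing $m_i$ from $\infty$ to $l\ge n$ replaces $\mu_{l,M}$ by $ER_s^l$ in one factor, and so changes $u_n$ by at most $l^2/M\le2^{-l}$. These two bounds prove the claim.

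If $T_n$ were consistent along each of our sequences, $u_n$ would converge pointwise to the indicator of the set where all the $m_i$ are finite. That set and its complement are both dense in $\Omega$. This is impossible, because a pointwise limit of continuous functions on a compact metric space has a point of continuity.

Finally, take $a(t)=1/t$. Consecutive blocks of $k$ terms of any of our sequences then have law $P_R^k$ and satisfy (3). If $\varphi$ were in $\mathcal E_k$, Theorem 1 would give estimates consistent along all these sequences. Hence $\varphi\notin\mathcal E_k$.

(b) For $k=1$ take the mean of $P$. The observations may all be equal, and functions of one observation cannot converge in probability to different constants under two equivalent measures.

For $k\ge2$ take $r=k$. Let $G_i$ consist of the tuples $((i,y_1),\dots,(i,y_k))$ with $(y_1,\dots,y_k)\in G$. Let $\varphi$ be the indicator of the hypothesis

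$$P^k(G_i)\ge\tfrac13\,2^{-ik}\quad\text{for every }i.$$

This set is $\mathcal T_k$-closed, and its complement is a countable union of closed sets. By Theorem 1, $\varphi\in\mathcal E_k$.

Suppose that $T_n$ satisfies (1). Let $F_N$ be the set of $P$ such that $\mu[T_n<\frac12]\le\frac1{10}$ for all $n\ge N$ and all $\mu\in\mathcal K^k_n(P)$. This set is closed for the norm. Indeed, applying the coupling of Section 2 independently to each coordinate turns a member of $\mathcal K_n^k(P)$ into a member of $\mathcal K_n^k(P')$ at distance at most $n\|P-P'\|$.

Let $\mathcal C$ be the countable set of laws $R_{j,s}$ with $R_{j,s}^k(G)\ge\frac13$, with the discrete topology. The map $R\mapsto P_R$ is norm continuous on the complete space $\mathcal C^{\mathbb N}$, and the sets $F_N$ cover its range. By Baire's theorem, some $F_N$ contains the image of a cylinder. So there are an $i$ and fixed laws $R_l$, $l\ne i$, such that $P_R\in F_N$ for every $R_i\in\mathcal C$. Let $P_*$ be the law obtained by taking $R_i=\omega$ instead. Then $\varphi(P_*)=0$.

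Fix $n\ge\max(N,k)$, put $c=\binom nk$, and let $M=M_j$ tend to infinity. Put each edge in $H$ independently with probability $\frac12$, and let $s$ be an $H$-seed. With probability tending to one, $H$ contains at least a third of the edges, and then $R_{j,s}\in\mathcal C$.

Define a weight on $I\in\{1,\dots,M\}^n$. If $I$ has a repeated entry, let $w_H(I)=1$. Otherwise let $w_H(I)=2^{c-1}$ if all or none of the $c$ edges inside $I$ belong to $H$, and let $w_H(I)=0$ if not.

Fix the entries of $I$ in any $k$ positions, and average $w_H(I)$ over the other entries. If the fixed entries are not distinct, the average is 1. If they form an edge $e$, condition on whether $e\in H$. Each $w_H(I)$ then has expectation 1, and two of them are independent when their remaining entries are disjoint. So the average has mean 1 and variance at most $4^cn^2/M$.

It follows that the measure with density $w_H$, relative to the uniform law of $I$, has total mass tending to 1 in probability. Its $k$-dimensional marginals likewise approach the uniform law in norm.

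There is a transition $\Lambda$ from $Y_M$ to $\mathfrak X$, not depending on $s$, that carries $\omega_M$ to $P_*$ and carries $R_s$ to the law $P_R$ with $R_i=R_{j,s}$. It draws from $P_*$ and, if the first coordinate is $i$, puts the given point in the $j$th factor. Let $t_s(I)$ be the probability that $T_n<\frac12$ when $\Lambda$ is applied independently to $y_{I_1}(s),\dots,y_{I_n}(s)$.

If $R_{j,s}\in\mathcal C$, then $t_s$ has expectation at most $\frac1{10}$ under every $k$-wise independent law of $I$ with uniform marginals. Apply Lemma 4 to the normalized weight $w_H$. Since $w_H\le2^{c-1}$, we obtain

$$\limsup_{M\to\infty}E[w_H(I)\,t_s(I)]\le\tfrac1{10},\tag{11}$$

where the expectation is over $H$, $s$ and an independent uniform $I$.

On the other hand, let $I$ have distinct entries. With probability $2^{-c}$ no edge inside $I$ belongs to $H$. On this event $w_H(I)=2^{c-1}$, and the labels of the points $y_{I_t}(s)$ are independent and uniform. Therefore

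$$E[w_H(I)\,t_s(I)]\ge\tfrac12\big(P_*^n[T_n<\tfrac12]-n^2/M\big).$$

With (11) this gives $P_*^n[T_n<\frac12]\le\frac15$ for all large $n$. This contradicts consistency at $P_*$.

(c) Take the disjoint union, over $r\ge2$, of the spaces used in (a), with their sets $E_r$. With positive weights on its parts, this union is again isomorphic to $[0,1]$. Consider the hypothesis that $P^r(E_r)=0$ for every $r$. Reject it when, for some $r$, some $r$ of the observations form a tuple in $E_r$. Under independence this test is consistent.

On the densities carried by the $r$th part, the hypothesis is that of (a), so it is not in $\mathcal E_{r-1}$. This holds for every $r$. By Theorem 2(b) it is in no $\mathcal I_j$ either. ∎

REMARK 2. Suppose the observations have common law $P$ and are absolutely regular ($\beta$-mixing) at a known rate. Then every function in $\mathcal E$ remains estimable, since a sufficiently sparse subsample is close in norm to an independent one. Theorem 3(a) shows that no positive rate of strong mixing, however fast, has this property. The sequences constructed there are identically distributed but not stationary.

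We come to the question raised in [1]. On a dominated family, every function $P\mapsto P^r(E)$ is in $\mathcal E_1$, as is observed there. Without domination, even transfinitely repeated passages to the limit need not reduce $r$ by one. Say that the $\mathcal U_k$-uniformly continuous functions with values in $[0,1]$ are of *class 0 over $\mathcal U_k$*. A function is of *class $\xi$* if it is the pointwise limit of a sequence of functions of smaller classes.

**THEOREM 4.** *Let $\mathfrak D$ be the set of all Borel probability measures on $[0,1]$. For every $k\ge1$ and every countable ordinal $\xi$, there is a Borel set $E\subset[0,1]^{k+1}$ such that the $\mathcal U_{k+1}$-uniformly continuous function $P\mapsto P^{k+1}(E)$ is not of class $\xi$ over $\mathcal U_k$.*

The statement suggested in [1] follows from the case $k=\xi=1$.

PROOF. Take $r=k+1$ and work on $Y$, which is Borel isomorphic to $[0,1]$. Let $\pi:\mathbb N\to\mathbb N$ take each value infinitely often. Let $s=(s_j)$ be independent full seeds, one for each factor. For $x\in\{0,1\}^{\mathbb N}$, let $P_{x,s}$ be the product measure whose $j$th factor is $R_{s_j}$ if $x_{\pi(j)}=1$, and is uniform otherwise.

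For a tuple in $Y^r$, put $\hat x_i=1$ if it is linked in infinitely many factors $j$ with $\pi(j)=i$, and put $\hat x_i=0$ otherwise. By (9) and the Borel–Cantelli lemma, $\hat x=x$ almost surely under $P_{x,s}^r$. Choose a Borel set $B\subset\{0,1\}^{\mathbb N}$ whose indicator is not of Baire class $\xi$ [2, Sections 22 and 24], and let $E=[\hat x\in B]$. Then

$$P_{x,s}^{k+1}(E)=1_B(x).\tag{12}$$

Let $P_j$ be obtained from $P_{x,s}$ by making all factors after the $j$th uniform, and let $f$ be a $k$-kernel. Conditioning on the earlier seeds and applying Lemma 5 with $n=k$ gives

$$E|P_j^kf-P_{j-1}^kf|\le\delta_j:=k^2/M_j+(rk/M_j)^{1/2}.$$

By Lemma 5(i), the conditional expectation of $P_{x,s}^kf$ given $s_1,\dots,s_j$ is within $\sum_{l>j}k^2/M_l$ of $P_j^kf$. The martingale convergence theorem therefore shows that $P_j^kf\to P_{x,s}^kf$ in $L^1$. Hence

$$E|P_{x,s}^kf-P_j^kf|\le\sum_{l>j}\delta_l .\tag{13}$$

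The right side tends to zero and does not depend on $x$.

Let $\psi$ be of class 0 over $\mathcal U_k$. It is a continuous function of countably many integrals $P^kf$, so $\psi(P_{x,s})$ is measurable in $s$. By (13) and uniform continuity, $E\psi(P_j)\to E\psi(P_{x,s})$ uniformly in $x$. Each $E\psi(P_j)$ depends on finitely many coordinates of $x$. Thus $x\mapsto E\psi(P_{x,s})$ is continuous.

By bounded convergence and transfinite induction, if $\psi$ is of class $\xi$ over $\mathcal U_k$, then $x\mapsto E\psi(P_{x,s})$ is of Baire class $\xi$. By (12) this fails for $\psi(P)=P^{k+1}(E)$. ∎

REMARK 3. The implication from (c) to (b) in Theorem 1, and part (b) of Theorem 2, use both domination and uniformity over the joint law. Nothing is claimed for them without these assumptions. Nor have we given a general criterion for deciding whether a function of order $k$ requires $k$-wise or $(k+1)$-wise independence. Theorem 3 shows that both cases occur for every $k\ge2$.

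**5. Historical note.** The structures $\mathcal U_k$ and the argument of Lemma 1 are due to Le Cam and Schwartz [1]. Criteria in terms of countable unions of closed sets were given by Dembo and Peres [5] for the weak topology, with necessity under an integrability restriction on the densities. They were developed further by Ermakov [6] and Kleijn [7], and by Boeken, Skapinakis, Genin and Mooij [8] for tests with open decision regions. By Theorems 1 and 3, the criterion in the setwise topology $\mathcal T_1$ is not necessary for independent observations from an arbitrary density. For dominated families it is instead the exact criterion for weakly correlated observations.

Limited independence has mostly been studied for particular limit theorems. Etemadi [9] proved the strong law under pairwise independence, and Bradley and Pruss [10] showed that no finite degree of independence gives the central limit theorem. Laws of large numbers for $U$-statistics of dependent sequences, with counterexamples, are in [11].

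The duality between $k$-wise independence and majorizing polynomials, used in Lemma 4, is familiar from the work of Bazzi [12]. The approximation of nearly $k$-wise independent laws by exact ones is due to Alon, Goldreich and Mansour [13] for binary variables, and to Rubinfeld and Xie [14] for finite alphabets. The truncation (7) supplies the tolerance, free of the alphabet, that is needed here.

The connection between local privacy and the estimation of expectations is due to Kasiviswanathan, Lee, Nissim, Raskhodnikova and Smith [15]. Feldman and Ghazi [16] separated $k$-wise from $(k+1)$-wise statistical queries in worst-case complexity. Hájek [17] obtained strict hierarchies of polynomial algebras on Banach spaces under uniform approximation. The last two results concern uniform guarantees, whereas Theorems 3 and 4 exclude pointwise convergence. The use of a separate zero-sum row for each edge is a standard device of secret sharing [18].
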